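# ONE-STEP APPROXIMATION AND A LOGARITHMIC THRESHOLD FOR SINGULAR OPTIMAL CONTROL PROBLEMS WITH QUASI-VARIATIONAL STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of doubly nonlinear quasi-variational evolution inclusions whose solutions need not be unique. The energy is quadratic and coercive, the dissipation is coercive and Mosco continuous, the perturbation is compact, and the controls range over a compact set. Kenmochi, Shirakawa and Yamazaki proposed to approximate such problems by two successive limits, in a viscosity $\varepsilon$ and a penalty parameter $\delta$, with a load correction of size $O(\varepsilon)$. We show by a scalar example that their viscous limit can fail, and we prove two sharp replacements. First, if the perturbation is frozen, well-posed control problems converge in a single limit, without any correction or Lipschitz condition. This holds for all data if and only if $\varepsilon=O(\delta)$. Second, if the perturbation is Lipschitz and is not frozen, time-regular corrections of size $\kappa(\varepsilon)\to0$ give convergence as $\varepsilon\to0$ for all data if and only if $\kappa(\varepsilon)|\log\varepsilon|\to\infty$.

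*AMS Subject Classification:* 35K90, 49J20, 49J45.
*Keywords:* doubly nonlinear, quasi-variational, singular optimal control, vanishing viscosity.

## 1 Introduction

Our subject is the approximation of control problems with non-unique states by control problems with unique states.

Let $V$ and $H$ be real Hilbert spaces with dense and compact embeddings $V\hookrightarrow H\hookrightarrow V^*$, and let $0<T<\infty$. The state system is

$$\partial_*\psi^t(u;u'(t))+\partial_*\varphi^t(u;u(t))+g(u;t,u(t))\ni f(t)\ \text{ in }V^*,\qquad u(0)=u_0. \tag{1.1}$$

The convex functions $\psi^t(v;\cdot)$, $\varphi^t(v;\cdot)$ and the perturbation $g(v;t,\cdot)$ depend on a trajectory $v$. Precise assumptions are given in Section 2. We write $\mathcal S(f)$ for the set of solutions to (1.1).

Let $\mathcal F$ be a nonempty compact subset of $L^2(0,T;V^*)$. The main example is

$$\mathcal F_M:=\{f:\ |f|_{W^{1,2}(0,T;V^*)}\le M,\ |f|_{L^2(0,T;H)}\le M\},\qquad M>0.$$

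For a target $u_{ad}\in L^2(0,T;V)$, put

$$\pi_f(u):=\frac12\int_0^T|u-u_{ad}|_V^2\,dt+\frac12\int_0^T|f|_{V^*}^2\,dt .$$

**Problem (OP):** Find $f\in\mathcal F$ and $u\in\mathcal S(f)$, called an optimal pair, which attain
$$d:=\inf\{\pi_f(u):\ f\in\mathcal F,\ u\in\mathcal S(f)\}.$$

Control of non-well-posed systems, and its treatment by penalization, go back to J.-L. Lions [9]. For doubly nonlinear inclusions, see M. H. Farshbaf-Shaker–N. Yamazaki [4] and N. Kenmochi–K. Shirakawa–N. Yamazaki [6, 7, 8].

The closest work is [8], where $\mathcal F=\mathcal F_M$ and $g$ is Lipschitz. Its authors prove that (OP) has a solution, and they approximate it in two steps. In the first step the trajectory $v$ becomes a new control $w$, and $u-w$ is penalized with weight $1/\delta$. The resulting problem $(\mathrm{OP})_\delta$ is still singular. In the second step they add a viscosity $\varepsilon$ and a load correction of size $O(\varepsilon)$. Theorem 5.2(II) of [8] asserts that this recovers $(\mathrm{OP})_\delta$ as $\varepsilon\to0$.

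Several related methods are known. L. Portinale–U. Stefanelli [12] penalize the equation by variational functionals, so that the state becomes a free variable. U. Stefanelli–D. Wachsmuth–G. Wachsmuth [13] regularize a uniquely solvable system by viscosity. C. Meyer–S. Walther [10] use an additional vanishing load in perfect plasticity. The recovery of every solution by an approximate scheme is called reverse approximation; see A. Mielke–F. Rindler [11] and F. Fleißner–G. Savaré [5]. To our knowledge, the size of the load needed for this purpose in (1.1) has not been determined.

We obtain the following results under the assumptions of Section 2.

**(a)** If $w$ is also inserted in the last argument of $g$, then (OP) is a single limit of well-posed control problems. No correction and no Lipschitz condition on $g$ are needed. The viscosity may be zero, and the exact condition on the parameters is $\varepsilon=O(\delta)$ (Theorem 3.1).

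**(b)** If $g$ is Lipschitz and is left unfrozen, as in [8], then corrections of size $\kappa(\varepsilon)\to0$ suffice for all data exactly when $\kappa(\varepsilon)|\log\varepsilon|\to\infty$ (Theorem 4.1). Necessity is proved in infinite dimension, and holds whatever bound is imposed on the time derivative of the correction.

**(c)** Theorem 5.2(II) of [8] is false as stated, already for $V=\mathbb R$ (Proposition 5.1). Theorems 4.1 and 5.1 of [8] are not affected.

Two ideas are borrowed. Uniqueness for the frozen system rests on the linearity and symmetry of $\partial_*\varphi^t$, as in P. Colli–A. Visintin [3]. The correction in (b) is a smoothed sign feedback of the type used in sliding mode control [2]. Here its gain tends to zero.

Section 2 treats the state system. Sections 3 and 4 contain the main theorems and the convergence proofs. Section 5 contains the counterexamples, and Section 6 the applications.

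### Notation

We denote by $F:V\to V^*$ the Riesz map, by $(\cdot,\cdot)$ the inner product of $V$, and by $\|\cdot\|_{p,E}$ the norm of $L^p(0,T;E)$. The spaces $W^{1,2}$ carry their usual Hilbert norms. The subdifferential from $V$ to $V^*$ is $\partial_*$, and $I_K$ is the indicator function of $K$. We use the fact that Mosco convergence of proper l.s.c. convex functions implies pointwise strong convergence of the resolvents of their subdifferentials [1].

## 2 Solvability of (1.1) and auxiliary results

Fix $u_0\in V$. Let $\psi_0^t$ be proper, l.s.c. and convex on $V$, Mosco continuous in $t$, and such that $\psi_0^t(z)\ge C_1|z|_V^2-C_2$ with $C_1,C_2>0$. Put

$$\Psi(v;t):=\int_0^t\big(\psi_0^s(v'(s))+C_2\big)\,ds,$$
$$\mathcal W_R:=\{v\in W^{1,2}(0,T;V):\ v(0)=u_0,\ \Psi(v;T)\le R\}.$$

We assume that $D_0:=\bigcup_R\mathcal W_R$ is nonempty. By the Ascoli–Arzelà theorem and weak lower semicontinuity, each $\mathcal W_R$ is convex and compact in $C([0,T];H)$.

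We write $v_n\Rightarrow v$ if all $v_n$ lie in one $\mathcal W_R$ and $v_n\to v$ in $C([0,T];H)$. In this case $v_n\to v$ weakly in $W^{1,2}(0,T;V)$, and $v_n(t)\to v(t)$ weakly in $V$ for all $t$.

The following assumptions are in force throughout, with bounds independent of $v\in D_0$.

**(Assumption (ψ))** The function $\psi^t(v;\cdot)\ge\psi_0^t$ is proper, l.s.c. and convex. Moreover $0\in\partial_*\psi^t(v;0)$ and $\psi^t(v;0)\le c_\psi(t)$, with $c_\psi\in L^1(0,T)$. If $t_n\to t$ and $v_n\Rightarrow v$, then $\psi^{t_n}(v_n;\cdot)\to\psi^t(v;\cdot)$ in the sense of Mosco.

**(Assumption (φ))** We have $\varphi^t(v;z)=\frac12\langle A(v;t)z,z\rangle$, where $A(v;t):V\to V^*$ is linear and symmetric. There are $a_0,a_1>0$ and $\alpha\in W^{1,1}(0,T)$ with

$$a_0|z|_V^2\le\varphi^t(v;z)\le a_1|z|_V^2,\qquad|\varphi^t(v;z)-\varphi^s(v;z)|\le|\alpha(t)-\alpha(s)|\,\varphi^s(v;z).$$

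If $v_n\Rightarrow v$, then $A(v_n;t)z\to A(v;t)z$ in $V^*$ for all $t$ and $z$.

**(Assumption (g))** The map $g$ is strongly measurable in $t$, and $|g(v;t,z)|_{V^*}\le g_0(t)+L|z|_V$ with $g_0\in L^2(0,T)$. If $v_n\Rightarrow v$ and $z_n\to z$ weakly in $V$, then $g(v_n;t,z_n)\to g(v;t,z)$ in $V^*$.

**Remark 2.1.** The assumptions of [8] imply these. In particular, the operator $F_0$ of [8, (5.17)–(5.18)] defines an equivalent inner product on the Banach space used there, so we may take $F=F_0$. Our convergence proofs are unchanged if the norms in the cost are replaced by equivalent ones.

For $w\in D_0$, $\varepsilon\in[0,1]$ and $p\in L^2(0,T;V^*)$, consider

$$\varepsilon Fu'+\xi+A(w;t)u=p,\qquad\xi(t)\in\partial_*\psi^t(w;u'(t))\ \text{ a.e.},\qquad u(0)=u_0. \tag{2.1}$$

Solutions of this and all other state systems are sought in $W^{1,2}(0,T;V)$.

**Lemma 2.1.** *Problem (2.1) has a unique solution $u=U_\varepsilon(w,p)$, and the following hold.*

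(i) *With $C$ independent of $\varepsilon$, $w$ and $p$,*
$$\Psi(u;t)+|u(t)|_V^2\le C\Big(1+\int_0^t|p|_{V^*}^2\,ds\Big). \tag{2.2}$$

(ii) *If $\varepsilon_n\to\varepsilon$, $w_n\Rightarrow w$ and $p_n\to p$ in $L^2(0,T;V^*)$, then $U_{\varepsilon_n}(w_n,p_n)\to U_\varepsilon(w,p)$ in $C([0,T];V)$.*

(iii) *For fixed $w$ and $p$, we have $\|U_\varepsilon(w,p)-U_0(w,p)\|_{\infty,V}^2=o(\varepsilon)$ as $\varepsilon\downarrow0$.*

*Proof.* By (φ), for $e\in W^{1,2}(0,T;V)$ the function $\varphi^t(w;e(t))$ is absolutely continuous, and

$$\frac d{dt}\varphi^t(w;e)\le\langle A(w;t)e,e'\rangle+|\alpha'|\varphi^t(w;e).$$

Test (2.1) with $u'$, and use $\langle\xi,u'\rangle\ge\psi_0^t(u')-c_\psi$. Young's inequality gives

$$\frac12\big(\psi_0^t(u')+C_2\big)+\frac d{dt}\varphi^t(w;u)\le|\alpha'|\varphi^t(w;u)+c_\psi+C_2+\frac{|p|_{V^*}^2}{2C_1}.$$

This proves (2.2) for every solution.

Let $u_i$ solve (2.1) with data $\varepsilon_i,p_i$ and the same $w$, and put $e=u_1-u_2$. By monotonicity,

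$$\frac d{dt}\varphi^t(w;e)\le|\alpha'|\varphi^t(w;e)+\langle p_1-p_2,e'\rangle-(\varepsilon_1u_1'-\varepsilon_2u_2',e'). \tag{2.3}$$

For $\varepsilon_1=\varepsilon_2$ we obtain

$$\|e\|_{\infty,V}^2\le C\|p_1-p_2\|_{2,V^*}\|e'\|_{2,V}, \tag{2.4}$$

and hence uniqueness.

For $\varepsilon>0$, the resolvent $\mathcal R_\varepsilon^t(w):=(\varepsilon F+\partial_*\psi^t(w;\cdot))^{-1}$ is $1/\varepsilon$-Lipschitz and vanishes at $0$. By (ψ), it is pointwise continuous in $(t,w)$. Thus (2.1) is the Lipschitz differential equation $u'=\mathcal R^t_\varepsilon(w)(p-A(w;t)u)$, and it has a solution $u_\varepsilon$.

By (2.2) and (2.3), $u_\varepsilon$ converges as $\varepsilon\downarrow0$ to some $u$, strongly in $C([0,T];V)$ and weakly in $W^{1,2}(0,T;V)$. Hence $\xi_\varepsilon\to\xi:=p-Au$ in $L^2(0,T;V^*)$. Put $z=\mathcal R_1^t(w)(Fu'+\xi)$ and $\zeta=Fu'+\xi-Fz\in\partial_*\psi^t(w;z)$. Passing to the limit in $\int_0^T\langle\xi_\varepsilon-\zeta,u_\varepsilon'-z\rangle\,dt\ge0$ gives $-\|u'-z\|^2_{2,V}\ge0$. So $z=u'$, $\zeta=\xi$, and $u$ solves (2.1) with $\varepsilon=0$.

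For (ii), let $u=U_\varepsilon(w,p)$ with selection $\xi$, and put

$$z_n=\mathcal R_1^t(w_n)(Fu'+\xi),\qquad\zeta_n=Fu'+\xi-Fz_n,\qquad\tilde u_n(t)=u_0+\int_0^tz_n\,ds.$$

By dominated convergence, $z_n\to u'$ and $\zeta_n\to\xi$ in $L^2$. Therefore $\tilde u_n\to u$ in $C([0,T];V)$. Also $\tilde u_n=U_{\varepsilon_n}(w_n,\tilde p_n)$, where

$$\tilde p_n:=\varepsilon_nFz_n+\zeta_n+A(w_n;\cdot)\tilde u_n\to p\quad\text{in }L^2(0,T;V^*).$$

Now (2.2) and (2.4) give (ii).

For (iii), put $u=U_0(w,p)$, $e=u_\varepsilon-u$ and $m(t)=\exp(-\int_0^t|\alpha'|)$. By (2.3),

$$\varepsilon\int_0^tm|e'|_V^2\,ds+m(t)\varphi^t(w;e(t))\le-\varepsilon\int_0^tm\,(u',e')\,ds.$$

Since $e'\to0$ weakly, the case $t=T$ shows that $\|e'\|_{2,V}\to0$. The right-hand side is then $o(\varepsilon)$ uniformly in $t$. □

By (2.2) and Gronwall's lemma we also have the following bound.

**(B)** If $u=U_\varepsilon(w,p)$ and $|p|_{V^*}\le p_0+L|u|_V$, then $u\in\mathcal W_R$, with $R$ depending only on the data and on a bound for $|p_0|_{L^2(0,T)}$.

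Put $G(w)(t):=g(w;t,w(t))$. By (g) and dominated convergence, $w_n\Rightarrow w$ implies $G(w_n)\to G(w)$ in $L^2(0,T;V^*)$. Moreover,

$$u\in\mathcal S(f)\iff u\in D_0\ \text{ and }\ u=U_0(u,f-G(u)). \tag{2.5}$$

The next result was proved for Lipschitz $g$ in [7].

**Proposition 2.1.** *The set $\mathcal S(f)$ is nonempty for every $f\in L^2(0,T;V^*)$.*

*Proof.* For large $B\ge1$, the set
$$\mathcal C=\{w\in D_0:\ \Psi(w;t)\le B\exp(Bt)\text{ for all }t\}$$
is nonempty, convex and compact in $C([0,T];H)$. For $w\in\mathcal C$ we have $\int_0^t|w|_V^2\le C\exp(Bt)$. Hence (2.2) gives $\Psi(U_0(w,f-G(w));t)\le C'\exp(Bt)$, with $C'$ independent of $B$. If $B\ge C'$, the continuous map $w\mapsto U_0(w,f-G(w))$ sends $\mathcal C$ into itself. Schauder's theorem and (2.5) finish the proof. □

Using (B), fix a set $\mathcal W=\mathcal W_R$ that contains $\mathcal S(f)$ for all $f\in\mathcal F$. The set $\mathcal W_{M'}(u_0)$ of [8] is such a set. Following [8], we use the cost

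$$E_\delta(w,f,u):=\pi_f(u)+\frac1{2\delta}\|u-w\|_{2,V}^2 .$$

**Definition 2.1.** Let $\delta_n\to0$. Consider control problems whose controls include $[w,f]\in\mathcal W\times\mathcal F$, with state $u$ and cost $E_{\delta_n}(w,f,u)$. We say that they *converge to* (OP) if the following hold.

- **(C1)** Their optimal values tend to $d$.
- **(C2)** Every sequence of controls whose costs tend to $d$ has a subsequence along which
$$f_n\to f\text{ in }L^2(0,T;V^*),\qquad u_n\to u\text{ in }C([0,T];V),\qquad\delta_n^{-1}\|u_n-w_n\|_{2,V}^2\to0,$$
where $[f,u]$ is an optimal pair of (OP).
- **(C3)** Every optimal pair is the limit, in this sense, of such a sequence.

## 3 One-step approximation of (OP)

For $\delta\in(0,1]$ and $\varepsilon\in[0,1]$, consider the frozen system

$$\varepsilon Fu'+\partial_*\psi^t(w;u')+A(w;t)u+g(w;t,w(t))\ni f,\qquad u(0)=u_0. \tag{3.1}$$

Its unique solution $U_\varepsilon(w,f-G(w))$ depends continuously on $[w,f]\in\mathcal W\times\mathcal F$, even when $\varepsilon=0$.

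**Problem $(\mathrm P)_{\delta,\varepsilon}$:** Minimize $E_\delta(w,f,u)$ over $[w,f]\in\mathcal W\times\mathcal F$, where $u$ solves (3.1). The optimal value is denoted by $d_{\delta,\varepsilon}$.

**Theorem 3.1.** *Assume (ψ), (φ) and (g). Let $\delta_n\in(0,1]$ and $\varepsilon_n\in[0,1]$ tend to $0$.*

(I) *Every $(\mathrm P)_{\delta,\varepsilon}$ has an optimal control.*

(II) *If $\varepsilon_n=O(\delta_n)$, then $(\mathrm P)_{\delta_n,\varepsilon_n}$ converges to (OP). In particular, (OP) has an optimal pair, and $d_{\delta,0}\uparrow d$ as $\delta\downarrow0$.*

(III) *If $\varepsilon_n/\delta_n$ is unbounded, there are data with $V=H=\mathbb R$ and $\mathcal F=\mathcal F_M$ for which $\limsup_n d_{\delta_n,\varepsilon_n}\ge d+1$.*

*Proof of (I) and (II).* The set $\mathcal W\times\mathcal F$ is compact. The state is continuous in the controls, and the penalty is weakly lower semicontinuous. This gives (I).

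For (II) we prove two facts.

*Recovery.* Let $f\in\mathcal F$ and $u\in\mathcal S(f)$, and use the control $[u,f]$. By (2.5) and Lemma 2.1(iii), the states $u_n$ satisfy $\|u_n-u\|_{\infty,V}^2=o(\delta_n)$. The costs therefore tend to $\pi_f(u)$.

*Compactness.* Let $[w_n,f_n]$ have bounded costs. Along a subsequence, $w_n\Rightarrow w$ and $f_n\to f$. By Lemma 2.1(ii), $u_n\to u:=U_0(w,f-G(w))$ in $C([0,T];V)$. Since $\|u_n-w_n\|^2_{2,V}=O(\delta_n)$, we have $u=w$. Thus $u\in\mathcal S(f)$ and $\pi_{f_n}(u_n)\to\pi_f(u)\ge d$.

Proposition 2.1 gives $d<\infty$, so these two facts imply (C1). If the costs tend to $d$, the compactness statement forces $\pi_f(u)=d$ and makes the penalty tend to zero. This is (C2). Recovery applied to an optimal pair is (C3). Finally, $d_{\delta,0}$ is nonincreasing in $\delta$. □

Part (III) is proved in Subsection 5.2.

## 4 Viscous approximation with small corrections

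We now leave the last argument of $g$ unfrozen. Let $Y$ be a Hilbert space with a dense continuous embedding $V\hookrightarrow Y$, and assume

$$|g(v;t,z_1)-g(v;t,z_2)|_{V^*}\le L|z_1-z_2|_Y. \tag{4.1}$$

The Lipschitz assumption of [8] is the case $Y=V$. Consider

$$\varepsilon Fu'+\partial_*\psi^t(w;u')+A(w;t)u+g(w;t,u)\ni f+k,\qquad u(0)=u_0. \tag{4.2}$$

For $\varepsilon>0$ this is a Lipschitz differential equation, so it has a unique solution. For $\varepsilon=0$ and $k=0$, we denote its solution set by $\mathcal S(w,f)$. The singular problem $(\mathrm{OP})_\delta$ of [8] has the value

$$d_\delta:=\inf\{E_\delta(w,f,u):\ [w,f]\in\mathcal W\times\mathcal F,\ u\in\mathcal S(w,f)\}.$$

Let $\kappa:(0,1]\to(0,1]$ satisfy $\kappa(\varepsilon)\to0$ as $\varepsilon\to0$, and put

$$\mathcal K_\varepsilon:=\{k\in W^{1,2}(0,T;Y^*):\ \|k\|_{\infty,Y^*}\le\kappa(\varepsilon),\ \|k'\|_{2,Y^*}\le\kappa(\varepsilon)/\varepsilon\}.$$

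**Problem $(\mathrm Q)_{\delta,\varepsilon}$:** Minimize $E_\delta(w,f,u)$ over $[w,f,k]\in\mathcal W\times\mathcal F\times\mathcal K_\varepsilon$, where $u$ solves (4.2). The infimum is denoted by $\hat d_{\delta,\varepsilon}$.

**Theorem 4.1.** *Assume (ψ), (φ), (g) and (4.1).*

(I) *If $V\hookrightarrow Y$ is compact, then $(\mathrm Q)_{\delta,\varepsilon}$ has an optimal control for all $\delta,\varepsilon\in(0,1]$.*

(II) *Suppose that*
$$\kappa(\varepsilon)\,|\log\varepsilon|\to\infty\qquad(\varepsilon\to0). \tag{4.3}$$
*Then $\hat d_{\delta,\varepsilon}\to d_\delta$ as $\varepsilon\to0$, for each $\delta$. If $\varepsilon_n\to0$ and the costs of $[w_n,f_n,k_n]$ tend to $d_\delta$, then a subsequence of $[w_n,f_n]$ converges in $C([0,T];H)\times L^2(0,T;V^*)$ to an optimal control of $(\mathrm{OP})_\delta$. Moreover, $(\mathrm Q)_{\delta_n,\varepsilon_n}$ converges to (OP) whenever $0<\varepsilon_n^\gamma\le\delta_n\to0$ for some $\gamma\in(0,1)$.*

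(III) *Suppose that (4.3) fails. Let $\dim V=\infty$, let the embedding $V\hookrightarrow H$ have norm one, and let $V\hookrightarrow Y\hookrightarrow H$. Then there are data independent of $v$, with $\mathcal F=\mathcal F_M$, and a sequence $\varepsilon_n\to0$ such that*
$$\hat d_{\delta,\varepsilon_n}\ge d+1=d_\delta+1\qquad\text{for all }n\text{ and }\delta.$$

The proof of (II) rests on the following quantitative reverse approximation.

**Proposition 4.1.** *Let $w\in D_0$, $f\in\mathcal F$ and $u\in\mathcal S(w,f)$. For every $\varepsilon\in(0,1]$ there is $k\in\mathcal K_\varepsilon$ such that the solution $u_\varepsilon$ of (4.2) satisfies*

$$\|u_\varepsilon-u\|_{\infty,V}^2\le C\varepsilon\exp\big(C/\kappa(\varepsilon)\big). \tag{4.4}$$

*The constant $C$ is independent of $w$, $f$, $u$, $\varepsilon$ and $\kappa$.*

*Proof.* By (B), there is $N>0$ such that $\|u_\varepsilon'-u'\|_{2,V}+\|u_\varepsilon'-u'\|_{2,Y}\le N$ whenever $\|k\|_{\infty,Y^*}\le1$. Let $F_Y:Y\to Y^*$ be the Riesz map, and write $\kappa=\kappa(\varepsilon)$. Solve (4.2) with the feedback

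$$k=-\kappa\,\frac{F_Ye}{r},\qquad e:=u_\varepsilon-u,\qquad r:=\big(|e|_Y^2+N^2\varepsilon^2\big)^{1/2}.$$

The map $e\mapsto e/r$ is bounded by $1$ and is $(N\varepsilon)^{-1}$-Lipschitz on $Y$. So the closed-loop equation has a solution, and

$$\|k\|_{\infty,Y^*}\le\kappa,\qquad\|k'\|_{2,Y^*}\le\frac{\kappa}{N\varepsilon}\|e'\|_{2,Y}\le\frac\kappa\varepsilon.$$

Thus $k\in\mathcal K_\varepsilon$. By uniqueness, $u_\varepsilon$ is the state associated with this $k$.

We have $\langle k,e'\rangle=-\kappa r'$ and $-\varepsilon(u_\varepsilon',e')\le\frac\varepsilon4|u'|_V^2$. Hence, by (2.3) and (4.1), the function $\Theta:=\varphi^t(w;e)+\kappa r$ satisfies

$$\Theta'\le|\alpha'|\varphi^t(w;e)+Lr|e'|_V+\frac\varepsilon4|u'|_V^2\le\Big(|\alpha'|+\frac L\kappa|e'|_V\Big)\Theta+\frac\varepsilon4|u'|_V^2 .$$

Since $\Theta(0)=\kappa N\varepsilon$ and $\|e'\|_{1,V}\le N\sqrt T$, Gronwall's lemma gives (4.4). □

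*Proof of Theorem 4.1(I) and (II).* We first prove a closedness property. Let $\varepsilon_n\to\varepsilon\ge0$ and $w_n\Rightarrow w$. Let $f_n\to f$ and $k_n\to k$ in $L^2(0,T;V^*)$, and let $u_n$ solve (4.2). By (B), a subsequence satisfies $u_n\Rightarrow u$. By (g), $g(w_n;\cdot,u_n)\to g(w;\cdot,u)$ in $L^2(0,T;V^*)$. Lemma 2.1(ii) then shows that $u_n\to u$ in $C([0,T];V)$ and that $u$ solves the limit system.

If $V\hookrightarrow Y$ is compact, then $\mathcal K_\varepsilon$ is compact in $C([0,T];V^*)$. Closedness and the direct method give (I).

Under (4.3), the right-hand side of (4.4) is $\varepsilon^{1-o(1)}$. Hence $\limsup_{\varepsilon\to0}\hat d_{\delta,\varepsilon}\le d_\delta$. Conversely, let $\varepsilon_n\to0$ and take any admissible controls. Then $k_n\to0$, so a subsequence converges to a triple with $u\in\mathcal S(w,f)$. For this triple,

$$d_\delta\le E_\delta(w,f,u)\le\liminf_n E_\delta(w_n,f_n,u_n).$$

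This proves the assertions for fixed $\delta$.

For the joint limit, we check the two facts used in Theorem 3.1. Recovery follows from Proposition 4.1 with $w=u\in\mathcal S(f)$, because $\varepsilon_n^{1-o(1)}=o(\delta_n)$. Compactness follows from closedness, because bounded costs force $u=w$ in the limit. □

Part (III) is proved in Subsection 5.3.

**Remark 4.1.** If the data do not depend on $v$, then $d_\delta=d$, as one sees by taking $w=u$. In this case the proof of (II) also works with $w$ and the penalty deleted.

## 5 Counterexamples

Throughout this section, $T=4$, $u_0=0$, $\varphi^t(v;z)=\frac12|z|_V^2$ and $\mathcal F=\mathcal F_M$, with any $M>0$. The embedding $V\hookrightarrow H$ has norm one. By compactness there is $e_0$ with $|e_0|_V=|e_0|_H=1$, and then $Fe_0=e_0$. If $V=H=\mathbb R$, we take $e_0=1$.

Each example has a reference solution $u^*$ of (1.1) for some control in $\mathcal F_M$. We put

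$$x:=(u-u^*,e_0),\qquad\Gamma:=M^2+2,\qquad u_{ad}:=u^*-\Gamma e_0 .$$

Then $d\le2\Gamma^2+M^2/2$, while $\pi_f(u)\ge\frac12\int_0^4(\Gamma+x)^2dt$. Consequently,

$$x\ge0\text{ on }(0,4)\ \text{ and }\ x\ge\tfrac12\text{ on }(3,4)\quad\Longrightarrow\quad\pi_f(u)\ge d+1. \tag{5.1}$$

The following lemma limits what the main control $f$ can achieve.

**Lemma 5.1.** *There are $f^*\in\mathcal F_M$, $L_0>0$ and $C_0\ge1$ with the following property. Let $f\in\mathcal F_M$ and $q:=\langle f-f^*,e_0\rangle$. Let $\nu\ge0$ satisfy $\int_0^4\nu\le\eta\le1$. Let $x$ be absolutely continuous and nondecreasing, with $x(0)=0$, $x(3)\le\frac12$, and*

$$x'\ge1\quad\text{a.e. on }\Sigma:=\{q+L_0x>\nu\}.$$

*Then*
$$\max|q|^2+\int_0^2|q|\,dt+x(1)\le C_0\eta.$$

*Proof.* Let $p\in W^{1,2}(0,4)$ represent the functional $r\mapsto\int_0^2r$. Put $r^*=-Mp/|p|_{W^{1,2}}$ and $f^*=r^*e_0\in\mathcal F_M$. Since $|r^*+q|_{W^{1,2}}\le M=|r^*|_{W^{1,2}}$, we have $|q|_{W^{1,2}}^2\le-2(r^*,q)_{W^{1,2}}$. Thus, for some $c=c(M)>0$,

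$$m^2:=\max|q|^2\le c\int_0^2q\,dt. \tag{5.2}$$

Put $L_0=4c$ and $y=x(2)$. The hypotheses give $|\Sigma\cap(0,2)|\le y$ and $|\Sigma\cap(0,3)|\le\frac12$. Outside $\Sigma$ we have $L_0x\le\nu-q$, and in particular $q^+\le\nu$. Integration over $(2,3)\setminus\Sigma$ gives $L_0y\le m+2\eta$. Also $\int_0^2q^+\le my+\eta$. Hence

$$m^2\le c(my+\eta)\le\tfrac14m(m+2\eta)+c\eta .$$

It follows that $m^2\le C\eta$ and $my\le C\eta$. Since $\int_0^2q\ge0$ by (5.2), we get $\int_0^2|q|\le2\int_0^2q^+\le C\eta$. Finally, integration of $L_0x\le\nu+|q|$ over $(1,2)\setminus\Sigma$ gives $x(1)\le C\eta$. □

### 5.1 Failure of corrections of size $O(\varepsilon)$

The problem $(\mathrm{OP})_\delta^\varepsilon$ of [8] uses (4.2) with $k=\varepsilon Fh$ and the cost $E_\delta+\frac\varepsilon2\|h\|_{2,V}^2$. The control $h$ satisfies

$$\|h\|_{2,V}\le N,\qquad\|h'\|_{2,V}\le N/\varepsilon,\qquad\|h\|_{2,X}\le N/\varepsilon,$$

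where $X$ is compactly embedded in $V$. Hypothesis (H) of [8] requires that every $h$ with $\|h\|_{2,V}\le N$ be a limit of such controls as $\varepsilon\to0$. For $X=V=\mathbb R$, it holds by mollification.

Let $b\in L^2(0,4)$ be continuous on $(0,4]$, with $b\ge1$ and $b(t)\to\infty$ as $t\to0$. On $\mathbb R$, define

$$\psi_0^t(z):=b(t)|z|+I_{[-b(t),0]}(z)\quad(t>0),\qquad\psi_0^0:=I_{\{0\}},\qquad u^*(t):=-\int_0^tb\,ds. \tag{5.3}$$

This family is Mosco continuous on $[0,4]$, is minimal at $z=0$, and satisfies $\psi_0^t(z)\ge z^2$.

**Proposition 5.1.** *There are data with $X=V=H=\mathbb R$, satisfying all assumptions of [8, Theorem 5.2], with the following property. For every $N>0$ and $\delta\in(0,1]$,*

$$\liminf_{\varepsilon\to0}\ \inf(\mathrm{OP})_\delta^\varepsilon\ \ge\ d_\delta+1 .$$

*Moreover, no weak limit, as $\varepsilon\to0$, of the components $[w,f]$ of optimal controls is optimal for $(\mathrm{OP})_\delta$.*

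*Proof.* Take $b(t)=2t^{-2/5}$, $\psi^t=\psi_0^t$, and

$$g(t,z)=f^*(t)+b(t)-z-L_0(z-u^*(t)),$$

where $b(0)$ is read as $0$ in $g$. Then $u^*\in\mathcal S(f^*)$, and $d_\delta=d$ by Remark 4.1. System (4.2) becomes

$$u'=\operatorname{Proj}_{[-b(t),0]}\big((q+k+L_0x)/\varepsilon\big).$$

Thus $x'=u'+b\ge0$, and $x'=b\ge1$ on $\{q+L_0x>|k|\}$.

For $k=\varepsilon h$ we have $\int_0^4|k|\le2N\varepsilon$ and

$$\max|k|^2\le\tfrac14|k|_{L^2}^2+2|k|_{L^2}|k'|_{L^2}\le3N^2\varepsilon.$$

Suppose that $\varepsilon$ is small and $x(3)\le\frac12$. Lemma 5.1 gives $\max|q|\le C\sqrt\varepsilon$ and $x(1)\le C\varepsilon$. Therefore $u'\ge-c\,\varepsilon^{-1/2}$, with $c$ depending only on $M$ and $N$. It follows that $x'\ge t^{-2/5}$ for $t\le c^{-5/2}\varepsilon^{5/4}$, so $x(1)\ge c^{-3/2}\varepsilon^{3/4}$. This is a contradiction for small $\varepsilon$. Hence $x(3)>\frac12$ for all admissible controls, and (5.1) gives the first assertion.

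Every state satisfies $\Psi(u;4)\le\Psi(u^*;4)$, so it lies in $\mathcal W$. As the state does not depend on $w$, an optimal $w$ equals the state. Thus (5.1) applies to any weak limit $[w,f]$ and gives $\pi_f(w)\ge d+1$.

If $[w,f]$ were optimal for $(\mathrm{OP})_\delta$, there would be $u_m\in\mathcal S(f)$ with $E_\delta(w,f,u_m)\to d$. Since $\pi_f(u_m)\ge d$, this forces $u_m\to w$ in $L^2(0,4)$ and $\pi_f(w)=d$, a contradiction. □

**Remark 5.1.** The gap in [8] lies in the diagonal argument for its Proposition 5.3. Convergence in the smoothing parameter of $h$ is proved there for fixed viscosity, and the two parameters are then set equal.

### 5.2 Proof of Theorem 3.1(III)

Pass to a subsequence for which $\theta_n:=(\delta_n/\varepsilon_n)^{1/6}\le2^{-n}$, and put $t_n=\theta_n^2\varepsilon_n$. In (5.3), take

$$b(t)=2t^{-2/5}+\sum_n2\theta_nt_n^{-1/2}(1-t/t_n)^+ .$$

This function has the required properties, and $\int_0^{t_n}b\ge\theta_n^2\sqrt{\varepsilon_n}$.

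Let $f^\circ$ minimize $f(0)$ over $\mathcal F_M$, and put $\ell(r)=\min\{1,\sqrt{r^+}\}$. Define $\psi^0(v;\cdot)=I_{\{0\}}$ and, for $t>0$,

$$\psi^t(v;z)=b(t)|z|+I_{[-\beta(v;t),0]}(z),\qquad\beta(v;t)=b(t)-\ell\big(v(t)-u^*(t)\big).$$

Let $g=f^\circ+b-u^*$, independent of $v$ and $z$. All assumptions hold, and $u^*\in\mathcal S(f^\circ)$. With $\varepsilon=\varepsilon_n$, system (3.1) reads

$$u'=\operatorname{Proj}_{[-\beta(w;t),0]}\big((f-f^\circ-x)/\varepsilon_n\big).$$

In particular, $x'\ge\ell(w-u^*)\ge0$.

We have $f(t)-f^\circ(t)\ge-2M\sqrt t$ and $x(t)\le|b|_{L^2}\sqrt t$. Hence $u'\ge-C\sqrt t/\varepsilon_n$. For large $n$ and all controls,

$$x(t_n)\ge(\theta_n^2-C\theta_n^3)\sqrt{\varepsilon_n}\ge\tfrac12\theta_n^2\sqrt{\varepsilon_n},\qquad\text{so}\qquad\delta_n/x(t_n)^2\le4\theta_n^2 .$$

Suppose that some control has cost less than $d+1$. Then $x(3)\le\frac12$ by (5.1), and $|u-w|_{L^2}^2\le2(d+1)\delta_n$. The set where $|u-w|>x(t_n)/2$ therefore has measure $O(\theta_n^2)$.

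On the rest of $(t_n,3)$ we have $w-u^*\ge x/2$, and so $(\sqrt x)'\ge1/\sqrt8$. This yields $\sqrt{x(3)}\ge(3-o(1))/\sqrt8>1$, a contradiction. Hence $d_{\delta_n,\varepsilon_n}\ge d+1$ for large $n$. □

### 5.3 Proof of Theorem 4.1(III)

We prove a stronger statement, in which the bounds on $k'$ are arbitrary.

**Proposition 5.2.** *Let $\dim V=\infty$, $B>0$, $\varepsilon_n\downarrow0$ and $\lambda_n:=|\log\varepsilon_n|$. Let $N_n$ be any positive numbers. There are data independent of $v$, satisfying (4.1) with $Y=H$, and a subsequence along which the following holds. If $f\in\mathcal F_M$ and*

$$\|k\|_{1,V^*}\le B/\lambda_n,\qquad\|k'\|_{1,V^*}\le N_n, \tag{5.4}$$

*then the solution of (4.2) with $\varepsilon=\varepsilon_n$ satisfies $\pi_f(u)\ge d+1$.*

If (4.3) fails, then along some sequence $\varepsilon_n$ all $k\in\mathcal K_{\varepsilon_n}$ satisfy bounds of the form (5.4). So this proposition and Remark 4.1 imply Theorem 4.1(III).

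In the construction, viscosity first creates an error of size $\varepsilon_n$. The error then grows at an exponential rate of order $\lambda_n$. Both effects are driven along directions that move too fast for the controls to follow. The next lemma provides these directions.

**Lemma 5.2.** *Let $V'\subset V$ be a closed infinite-dimensional subspace, and let $\gamma>0$. There is a continuous curve $\omega:[0,4]\to V'$ with $|\omega|_V=1$ such that, for all $Z\in W^{1,1}(0,4;V)$,*

$$\int_0^4|(Z,\omega)|\,dt\le\gamma\big(|Z(4)|_V+\|Z'\|_{1,V}\big).$$

*Proof.* Embed $L^2(\mathbb R)$ isometrically in $V'$, and put $\omega(t)=s^{-1/2}1_{[t,t+s]}$ with $0<s\le1$. Let $\varsigma=\operatorname{sign}(Z,\omega)$ and $W(t)=\int_0^t\varsigma\omega\,d\tau$. As an element of $L^2(\mathbb R)$, $W(t)$ is bounded by $\sqrt s$ and supported in $[0,5]$. Thus $|W(t)|_V\le\sqrt{5s}$. Integrate $\int_0^4(Z,W')\,dt$ by parts, and choose $s$ small. □

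*Proof of Proposition 5.2.*

**Step 1: parameters.** With $f^*$, $L_0$, $C_0$ from Lemma 5.1, put

$$S=32C_0(B+1),\qquad c_K=S+3,\qquad L_1=32S+4,\qquad\eta_n=(B+1)/\lambda_n .$$

Set $\varepsilon_0=1$, and pass to a subsequence such that, for $n\ge1$,

$$4c_K\varepsilon_n\le1/\lambda_n,\qquad C_0\eta_n\le32^{-n}\varepsilon_{n-1}. \tag{5.5}$$

Put $s_j=2^{-j}$ and

$$\mathcal J_n=\{j\in\mathbb N:\ \varepsilon_n\le s_j\le2C_0\eta_n\},\qquad\mathcal J=\bigcup_n\mathcal J_n .$$

These sets are disjoint, and $\#\mathcal J_n\le2\lambda_n$. For $j\in\mathcal J_n$, put $\sigma_j=16\lambda_ns_j\in[\varepsilon_n,S]$.

There is a nondecreasing sequence $\Xi_n$ with the following property. If $f\in\mathcal F_M$, if $k$ satisfies (5.4), and if $e(0)=0$ and $|e'|_V\le2c_K$, then

$$Z=F^{-1}(f-f^*+k)-e\quad\text{satisfies}\quad|Z(4)|_V+\|Z'\|_{1,V}\le\Xi_n. \tag{5.6}$$

By Lemma 5.2, choose curves $\tilde\omega_n$ and $\omega_j$ ($j\in\mathcal J_n$) with $\gamma=\varepsilon_n^3/\Xi_n$. We take all these curves in mutually orthogonal subspaces of $e_0^\perp$.

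**Step 2: the data.** Let $\rho_n$ be the tent function of height one on $I_n=(2^{-n-1},2^{-n})$, and put $\tau_n=2^{n+4}\varepsilon_n\le1$. Define

$$a(t)=\rho_n(t)\big(\tilde\omega_n(t)-\tau_ne_0\big)\quad\text{on }I_n,$$

and $a(t)=0$ elsewhere. The curve $a$ is continuous on $(0,4]$ and tends weakly to $0$ as $t\to0$. Put $u^*(t)=\int_0^ta\,ds$.

Let $K(t)$ consist of the vectors

$$\vartheta\,a(t)+\beta e_0+\sum_{j\in\mathcal J}\theta_j\omega_j(t), \tag{5.7}$$

where

$$0\le\vartheta\le1,\qquad\theta_j\ge0,\qquad\sum_j\theta_j\le1,\qquad\sum_j\sigma_j\theta_j\le\beta\le S .$$

The set $K(t)$ is convex, contains $0$, and is bounded by $c_K$.

Let $t_m\to t$. Every point of $K(t)$ is a strong limit of points of $K(t_m)$: keep the coefficients, taking $\vartheta=0$ if $t=0$. Conversely, a weak limit of points of $K(t_m)$ lies in $K(t)$. Indeed, the coefficients converge along a subsequence, the constraints persist by Fatou's lemma, and orthogonality identifies the limit. Hence $K(t)$ is closed, and $\psi^t=\psi^t_0:=I_{K(t)}$ satisfies (ψ).

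Let $\chi_j$ be the piecewise linear hat function with support $[s_j/2,2s_j]$ and $\chi_j(s_j)=1$. For $r>0$ we have $\sum_{j\in\mathbb Z}s_j\chi_j(r)=r$, with at most two nonzero terms. Define, with $r=(z-u^*(t),e_0)$,

$$g(t,z)=f^*(t)-F\Big[u^*(t)+(1+L_0)re_0+L_1\sum_{j\in\mathcal J}s_j\chi_j(r)\omega_j(t)\Big].$$

The sum is $3$-Lipschitz in $r$, and $r=(z-u^*(t),e_0)_H$. So (g) holds, and (4.1) holds with $Y=H$. Also $u^*\in\mathcal S(f^*)$.

**Step 3: the state equation.** Let $u$ solve (4.2) with $\varepsilon=\varepsilon_n$ and admissible $f,k$. Define $Z$ by (5.6) with $e=u-u^*$. For a.e. $t$, the velocity $u'(t)$ has the form (5.7) and maximizes $(\Phi(t),\cdot)$ over $K(t)$, where

$$\Phi=Z+(1+L_0)xe_0+L_1\sum_js_j\chi_j(x)\omega_j-\varepsilon_nu'.$$

We have $x'\ge\beta\ge0$, and on $I_n$ we have $x'=\beta+(1-\vartheta)\tau_n\rho_n$.

Put $\Phi_0=(\Phi,e_0)$ and $\nu=|k|_{V^*}+c_K\varepsilon_n$. Then $\int_0^4\nu\le\eta_n$ and $\Phi_0\ge q+L_0x-\nu$. Where $\Phi_0>0$, maximality gives $\beta=S$, so $x'\ge1$.

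Suppose that $x(3)\le\frac12$. By Lemma 5.1,

$$x(1)\le C_0\eta_n,\qquad\int_0^1\Phi_0^-\,dt\le2C_0\eta_n . \tag{5.8}$$

We show that this is impossible for large $n$. The proposition then follows from (5.1).

**Step 4: creation of an error.** On $I_n$, if $\vartheta>0$, maximality gives $(\Phi,a)\ge0$. Since $(\Phi,\tilde\omega_n)=(Z,\tilde\omega_n)-\varepsilon_n\vartheta\rho_n$, we obtain

$$\varepsilon_n\vartheta\rho_n\le|(Z,\tilde\omega_n)|+\tau_n\Phi_0^-\quad\text{a.e. on }I_n .$$

By the choice of $\tilde\omega_n$, (5.5) and (5.8), for large $n$,

$$\int_{I_n}\vartheta\rho_n\,dt\le\varepsilon_n^2+2^{n+5}C_0\eta_n\le2^{-n-3}.$$

As $\int_{I_n}\rho_n=2^{-n-2}$, we get $x(\frac12)\ge2^{-n-3}\tau_n=2\varepsilon_n$. Therefore

$$2\varepsilon_n\le x\le C_0\eta_n\quad\text{on }[\tfrac12,1]. \tag{5.9}$$

**Step 5: amplification.** Put $\zeta=\sum_{l\ge n}\sum_{j\in\mathcal J_l}|(Z,\omega_j)|$. By the choice of the curves,

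$$\int_0^4\zeta\,dt\le\sum_{l\ge n}2\lambda_l\varepsilon_l^3\le4\varepsilon_n^2.$$

Together with (5.8), this shows that for large $n$ the set

$$\mathcal G=\{t\in(\tfrac12,1):\ \zeta\le\varepsilon_n,\ \Phi_0^-\le16C_0\eta_n\}$$

has measure at least $\frac14$. We claim that

$$x'\ge\min\{8\lambda_nx,\ \varepsilon_{n-1}\}\quad\text{a.e. on }\mathcal G. \tag{5.10}$$

This is clear where $\Phi_0>0$. Where $\Phi_0\le0$, the coefficients $\theta_j$ maximize $\sum_j\theta_jP_j$ under the constraints $\theta_j\ge0$, $\sum_j\theta_j\le1$. Here the $P_j$ are the fixed numbers

$$P_j:=(\Phi,\omega_j)+\sigma_j\Phi_0=(Z,\omega_j)+L_1s_j\chi_j(x)-\varepsilon_n\theta_j-\sigma_j\Phi_0^- .$$

Choose $i$ with $s_i\chi_i(x)\ge x/2$. Then $x/2<s_i<2x$, so $i\in\mathcal J_n$ by (5.9). Moreover $\sigma_i\Phi_0^-\le32\lambda_nx\cdot16C_0\eta_n=16Sx$. Hence

$$P_i\ge\tfrac12L_1x-2\varepsilon_n-16Sx=2x-2\varepsilon_n\ge2\varepsilon_n .$$

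It follows that $\sum_j\theta_j=1$, and that $\theta_j=0$ whenever $P_j<P_i$.

If $j\in\mathcal J_l$ with $l\ge n$ and $s_j\le x/2$, then $\chi_j(x)=0$ and $P_j\le\varepsilon_n$, so $\theta_j=0$. This case includes all indices with $l>n$. Each remaining index satisfies one of two conditions:

- $j\in\mathcal J_n$ and $s_j>x/2$, in which case $\sigma_j\ge8\lambda_nx$;
- $j\in\mathcal J_l$ with $l<n$, in which case $\sigma_j\ge\varepsilon_{n-1}$.

Since $x'\ge\beta\ge\sum_j\sigma_j\theta_j$, claim (5.10) follows.

By (5.10), $1\le x'/(8\lambda_nx)+x'/\varepsilon_{n-1}$ a.e. on $\mathcal G$. Integrating and using (5.5) and (5.9), we find

$$\frac14\le\frac1{8\lambda_n}\log\frac{x(1)}{x(1/2)}+\frac{x(1)}{\varepsilon_{n-1}}\le\frac18+32^{-n}.$$

This is the required contradiction. □

## 6 Applications

### 6.1 Gradient constraints on the time derivative

Let $\Omega$ be a smooth bounded domain, $V=H_0^1(\Omega)$, $H=L^2(\Omega)$ and $\tau_0\ge0$. Following [8, Section 6.1], put

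$$\psi^t(v;z)=\frac{\tau_0}2|z|_H^2+I_{\{|\nabla z|\le\rho(\cdot,t,v(t))\}}(z),\qquad\varphi^t(v;z)=\frac12\int_\Omega a(x,t,v(x,t))|\nabla z|^2dx .$$

Here $\rho$ and $a$ are continuous on $\overline\Omega\times[0,T]\times\mathbb R$, bounded between positive constants, and uniformly Lipschitz in their last two arguments. Assumptions (ψ) and (φ) then hold by [8, Lemma 6.1].

Let $g(x,t,r)$ be a Carathéodory function with $|g|\le C(1+|r|)$. The compactness of $V\hookrightarrow H$ gives (g). So Theorem 3.1(I) and (II) apply, also for non-Lipschitz terms such as $g=-\sqrt{|r|}$. If $g$ is uniformly Lipschitz in $r$, then Theorem 4.1(I) and (II) apply as well, with $Y=H$.

### 6.2 Inclusions of Navier–Stokes type

In the three-dimensional problem of [8, Section 6.2], $V$ is the solenoidal subspace of $H_0^1(\Omega)^3$ and $g(v;t,z)=(v(t)\cdot\nabla)z$. Assumptions (ψ), (φ) and (g) are verified in [7, Lemma 4.3], and $D_0$ is bounded in $C([0,T];V)$. Integration by parts gives

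$$|\langle g(v;t,z),y\rangle|\le|v(t)|_{L^6}\,|z|_{L^3}\,|\nabla y|_{L^2}.$$

Thus (4.1) holds when $Y$ is the closure of $V$ in $H^{1/2}(\Omega)^3\subset L^3(\Omega)^3$, and $V\hookrightarrow Y$ is compact. Parts (I) and (II) of both theorems apply.

**Remark 6.1.** The necessity statements concern the whole class of data in Section 2. We do not claim that the thresholds are necessary for these two particular models, or that the scheme of [8] fails for them.

## References

[1] H. Attouch, *Variational Convergence for Functions and Operators*, Pitman, Boston, 1984.

[2] V. Barbu, P. Colli, G. Gilardi, G. Marinoschi and E. Rocca, Sliding mode control for a nonlinear phase-field system, arXiv:1506.01665.

[3] P. Colli and A. Visintin, On a class of doubly nonlinear evolution equations, Comm. Partial Differential Equations, **15** (1990), 737–756.

[4] M. H. Farshbaf-Shaker and N. Yamazaki, Optimal control of doubly nonlinear evolution equations governed by subdifferentials without uniqueness of solutions, WIAS Preprint No. 2185, 2015.

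[5] F. Fleißner and G. Savaré, Reverse approximation of gradient flows as Minimizing Movements: a conjecture by De Giorgi, arXiv:1711.07256.

[6] N. Kenmochi, K. Shirakawa and N. Yamazaki, Singular optimal control problems for doubly nonlinear and quasi-variational evolution equations, Adv. Math. Sci. Appl., **26** (2017), 313–379.

[7] N. Kenmochi, K. Shirakawa and N. Yamazaki, Doubly nonlinear evolution inclusions of time-dependent subdifferentials –quasi-variational approach–, Adv. Math. Sci. Appl., **29** (2020), 311–343.

[8] N. Kenmochi, K. Shirakawa and N. Yamazaki, Approximate methods for singular optimal control problems of nonlinear evolution inclusions with quasi-variational structure, Adv. Math. Sci. Appl., **29** (2020), 419–457.

[9] J.-L. Lions, *Contrôle des systèmes distribués singuliers*, Gauthier-Villars, Montrouge, 1983.

[10] C. Meyer and S. Walther, Optimal control of perfect plasticity, Part II: Displacement tracking, arXiv:2003.09619.

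[11] A. Mielke and F. Rindler, Reverse approximation of energetic solutions to rate-independent processes, NoDEA Nonlinear Differential Equations Appl., **16** (2009), 17–40.

[12] L. Portinale and U. Stefanelli, Penalization via global functionals of optimal-control problems for dissipative evolution, arXiv:1910.10050.

[13] U. Stefanelli, D. Wachsmuth and G. Wachsmuth, Optimal control of a rate-independent evolution equation via viscous regularization, arXiv:1607.00809.
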